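# The limit of boundary feedback for semilinear hyperbolic systems with an unknown nonlocal Lipschitz source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 1-d semilinear hyperbolic systems controlled through all their incoming components. The source is the sum of a known diagonal linear term and a time-invariant, possibly nonlocal, term $g$ that is $C$-Lipschitz in $L^2$. We compute the best exponential rate in the $L^2$ norm that a feedback can guarantee without being told $g$: it is the rate of the zero control. On a residual set of initial data, no well-posed causal law depending measurably on $g$ does better in the worst case, even if it is adaptive, randomized, and measures the whole state without noise. The same rate limits Lipschitz static and finite-dimensional feedbacks designed with full knowledge of $g$. For constant speeds and no linear term, the critical Lipschitz constant is $\pi/(2\tau)$, where $\tau$ is the largest travel time. This is $\pi/2$ times the constant allowed by Hayat's global stability theorem.

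**Keywords:** global stabilization; hyperbolic systems; nonlocal source; adaptive control; lower bounds.

## 1. Introduction

Transport with a source term models many controlled processes, such as canals, roads and structured populations. The speeds are usually well identified, while the source is poorly known and often nonlocal. It is therefore important to know how large such a source can be before boundary control fails.

Several methods give sufficient conditions. A first one uses basic Lyapunov functions [2]. With it, Hayat [1] obtained global exponential stability and Input-to-State Stability (ISS) in $L^2$ under static boundary feedback, when the source differs from a linear term by a possibly nonlocal map $g$ with a small enough Lipschitz constant. The feedback uses no other information on $g$. A second method is backstepping, which needs the source. For known linear integral sources, see [3], and [4] for recent controllability results. A third one is adaptive control, which learns the source from the trajectory; see [5] for unknown Volterra kernels.

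Less is known about limits. The obstructions in [2, Section 5.6] and [6, 7] concern proportional feedbacks and local sources. Those in [3] come from a loss of controllability. In robust control, small-gain conditions are known to be necessary against nonlinear or time-varying controllers [8, 9], but for perturbations that have memory or depend on time. A fixed memoryless map can be learned, and this changes the answer. For the scalar system $x_{k+1}=g(x_k)+U_k$ with bounded noise, Xie and Guo [10] proved that the critical Lipschitz constant is $3/2+\sqrt2$, whereas the small-gain argument stops at $1$. Liu [11] recently characterized the corresponding constant in each finite dimension. One could therefore hope that learning also gives a substantial improvement over [1].

We show that learning brings nothing in the class of sources introduced in [1]. When the known linear part is diagonal, we determine for every Lipschitz constant the optimal worst-case rate among all feedbacks that are not told $g$ (Theorem 2.2). The lower bound also holds for an arbitrary linear part if the system is strictly hyperbolic. Still for a diagonal linear part, knowing $g$ does not help if the feedback is Lipschitz and finite-dimensional (Theorem 2.3). To our knowledge, no limit on general adaptive feedback was known for these systems.

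The difficulty is that the controller acts in continuous time, with unlimited bandwidth and exact measurements, while the source has neither a clock nor a memory. We make the state serve as a clock. The source amplifies a random sequence of signs carried by the characteristics, and reveals each sign only after it has crossed the controlled boundary. Hiding information behind thresholds along random, nearly orthogonal directions is an idea from oracle lower bounds in optimization [12, 13]; unexplored directions are also used for black-box control in [14]. The proof of Theorem 2.3 uses concentrated data and nonresonant travel times, in the spirit of [15], and is related to the classical obstruction to compact feedback [16].

Section 2 states the results, which are proved in Sections 3 and 4. Section 5 gives explicit values and compares them with [1]. Auxiliary proofs are in the appendices.

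## 2. Statement of the problem and main results

Let $H=L^2((0,L);\mathbb R^n)$. For $C>0$, let $\mathcal G_C$ be the set of $C$-Lipschitz maps $g:H\to H$ with $g(0)=0$. We consider
$$
\partial_tu+\Lambda(x)\partial_xu+M(x)u+g(u)=0,\qquad
\begin{pmatrix}u_+(t,0)\\u_-(t,L)\end{pmatrix}=U(t),\qquad u(0)=u_0. \tag{1}
$$
Here $\Lambda\in C^1$ is diagonal with nonvanishing entries, $M$ is continuous, $g\in\mathcal G_C$, and $u_\pm$ are the components with positive and negative speeds. The outgoing trace is $Y(t)=(u_+(t,L),u_-(t,0))$. The setting of [1] is $U=G(Y)$, with source $B=M+g$. For $u_0\in H$ and $U\in L^2_{\rm loc}$, System (1) has a unique solution in $C^0([0,\infty);H)$; see Appendix A.

Let $x_i\in\{0,L\}$ be the end where $u_i$ enters. For $\sigma\in\mathbb R$, set
$$
r_i(\sigma)=\inf_{\substack{v\in H^1(0,L)\setminus\{0\}\\ v(x_i)=0}}
\frac{\|\Lambda_iv'+(M_{ii}+\sigma)v\|}{\|v\|},\qquad r(\sigma)=\min_i r_i(\sigma).
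$$

We work in travel-time variables. In the $i$-th component, replace $x$ by $y=y_i(x)=\int_{x_i}^x\Lambda_i^{-1}\in(0,\tau_i)$, and multiply $u_i$ by $|\Lambda_i|^{1/2}$. This change is unitary, and it multiplies $U_i$ and $Y_i$ by constants. Keeping the same notation, (1) becomes
$$
\partial_tu_i+\partial_yu_i+\mu_iu_i=F_i,\qquad u_i(t,0)=U_i(t),\qquad \mu_i=M_{ii}-\tfrac12\Lambda_i', \tag{2}
$$
where $F$ collects $-g(u)$ and the off-diagonal part of $-Mu$. Then $1/r_i(\sigma)$ is the norm on $L^2(0,\tau_i)$ of
$$
(V_{i,\sigma}w)(y)=\int_0^y \exp\Big(-\int_{y'}^y(\sigma+\mu_i)\Big)w(y')\,dy'.
$$
The kernel is positive and strictly decreasing in $\sigma$. It follows that $r$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. We define
$$
\sigma_*(C)=r^{-1}(C).
$$

The zero control achieves this rate, by a standard small-gain argument (Appendix A).

**Proposition 2.1.** *Let $M$ be diagonal and $\sigma>\sigma_*(C)$. Add a disturbance $d_1\in L^2_{\rm loc}([0,\infty);H)$ to the equation, and take $U=d_2\in L^2_{\rm loc}$. There is a constant $K$ such that, for all $g\in\mathcal G_C$ and $t\ge0$,*
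$$
\|u(t)\|\le K\Big(e^{\sigma t}\|u_0\|+\|e^{\sigma(t-\cdot)}d_1\|_{L^2((0,t);H)}+\|e^{\sigma(t-\cdot)}d_2\|_{L^2(0,t)}\Big).
$$

We now describe the controllers that are not told $g$. We equip $\mathcal G_C$ with the $\sigma$-algebra generated by the evaluations $g\mapsto g(v)$, $v\in H$.

**Definition 2.1 (Blind policy).** Fix $u_0\in H$. A *blind policy* is a measurable map $g\mapsto U^g$ from $\mathcal G_C$ to $L^2_{\rm loc}([0,\infty);\mathbb R^n)$ with the following property. Let $u^g$ solve (1) with source $g$ and control $U^g$. If $\tilde g\in\mathcal G_C$ coincides with $g$ on $u^g([0,t])$, then $U^{\tilde g}=U^g$ almost everywhere on $(0,t)$.

Consider any causal law that computes the control from the history of the full state. Suppose that its closed loop has, for each $g\in\mathcal G_C$, a unique solution on every interval $[0,t]$, depending measurably on $g$. Such a law is a blind policy: if $\tilde g=g$ on $u^g([0,t])$, then $u^g$ also solves the closed loop of $\tilde g$ up to time $t$. No continuity or bound on the gain is required.

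We make the following assumption, which holds if $M$ is diagonal or if the system is strictly hyperbolic:

**(H)** For $i\ne j$, either $M_{ij}\equiv0$, or $\Lambda_i-\Lambda_j$ has no zero in $[0,L]$.

Our main result is the following.

**Theorem 2.2.** *Assume* (H) *and let $C>0$. There are a probability measure $\mathbb P$ on $\mathcal G_C$ and a dense $G_\delta$ set $\mathcal R\subset H$ such that, for every $u_0\in\mathcal R$ and every blind policy,*
$$
\limsup_{t\to\infty}\frac1t\ln\|u^g(t)\|\ \ge\ \sigma_*(C)\qquad\text{for $\mathbb P$-almost every }g. \tag{3}
$$

For diagonal $M$, Proposition 2.1 shows that (3) is optimal. In that case, **a feedback that is not told $g$ can exponentially stabilize the whole class $\mathcal G_C$ if and only if $C<r(0)$.** Below this value, the zero control gives global exponential stability and ISS. Above it, no blind policy keeps all the solutions bounded.

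**Remark 2.1 (Randomized feedback).** The measure $\mathbb P$ does not depend on the policy, so the controller may know it. Suppose the policy also depends on a random seed, in a jointly measurable way. By Fubini's theorem, there is then a source $g\in\mathcal G_C$ for which (3) holds for almost every seed.

**Remark 2.2 (Finite-time stabilization).** Since $\sigma_*(C)>-\infty$, no blind policy stabilizes $\mathcal G_C$ in finite time, however small $C$ is.

### 2.1. Feedbacks that know the source

One may instead design the feedback for a given $g$, while keeping it simple. Consider
$$
U(t)=G\big(t,Y(t),\zeta(t),Qu(t)\big),\qquad \dot\zeta(t)=\Phi\big(t,Y(t),\zeta(t),Qu(t)\big). \tag{4}
$$
Here $\zeta$ is finite-dimensional and $Q$ is a bounded linear map from $H$ to a finite-dimensional space. The maps $G$ and $\Phi$ are measurable in $t$. In the other variables, they are globally Lipschitz, uniformly in $t$, and they vanish at the origin. This covers the feedbacks of [1], proportional-integral controllers, and state feedbacks given by an $L^2$ kernel.

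**Theorem 2.3.** *Let $M$ be diagonal and $\sigma<\sigma_*(C)$. There is a linear $g\in\mathcal G_C$ such that, for every feedback* (4) *and every $\zeta(0)$, the initial data $u_0$ for which $\sup_{t\ge0}e^{-\sigma t}\|u(t)\|=\infty$ form a dense $G_\delta$ subset of $H$.*

These two theorems are not explained by a loss of controllability. For constant speeds and $M=0$, every source in $\mathcal G_C$ is null controllable as long as $C<2r(0)$ (Appendix B).

## 3. The lower bound for blind policies

Fix $i$ with $r_i(\sigma_*)=C$, where $\sigma_*=\sigma_*(C)$. Write $\tau,\mu,V_\sigma$ for $\tau_i,\mu_i,V_{i,\sigma}$, and set $z=u_i$, $W=U_i$. We identify $L^2(0,\tau)$ with the $i$-th component of $H$, and denote its sine basis by $(e_\nu)_{\nu\ge1}$.

If $\sigma<\sigma_*$, then $\|V_\sigma\|>1/C$. By density, there are $a,b\in C_c^\infty(0,\tau)$ such that
$$
\|a\|=1,\qquad \|b\|<C,\qquad \langle V_\sigma b,a\rangle=1. \tag{5}
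$$
The function $\varphi=V_\sigma^*a$ is $C^1$ and satisfies
$$
-\varphi'+(\sigma+\mu)\varphi=a,\qquad \varphi(\tau)=0,\qquad \langle b,\varphi\rangle=1. \tag{6}
$$

We first defeat all policies on a bounded time interval.

**Proposition 3.1.** *Let $\sigma<\sigma_*$, $T,R\ge1$, $\varepsilon,\beta\in(0,1]$, $u_*\in H$ and $\nu_0\in\mathbb N$. There exist $\nu_1>\nu_0$, a nonempty open ball $\mathcal O\subset B(u_*,\varepsilon)$, and a random map $g^\flat\in\mathcal G_C$ taking finitely many values, with the following properties. Let $\Pi$ be the orthogonal projection of $H$ onto $\operatorname{span}\{e_\nu:\nu_0<\nu\le\nu_1\}$.*

1. *One has $g^\flat=\Pi\circ g^\flat\circ\Pi$.*
2. *Let $u_0\in\mathcal O$, and let $g^\sharp\in\mathcal G_C$ be deterministic with $g^\sharp=(I-\Pi)\circ g^\sharp\circ(I-\Pi)$. For every blind policy, the solution $u$ with source $g^\sharp+g^\flat$ satisfies, with probability at least $1-\beta$,*
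$$
\sup_{[0,T]}\|u\|>R\qquad\text{or}\qquad\|u(T)\|\ge\frac\varepsilon4e^{\sigma T}. \tag{7}
$$

Note that $g^\sharp+g^\flat\in\mathcal G_C$, by Pythagoras' theorem.

*Proof.* **Step 1. Parameters.** Take $a,b,\varphi$ as in (5)–(6), and $y_0\in(0,1)$ such that $a=b=0$ on $[0,y_0]$. Set
$$
K_1=2\sqrt{\tau+1}\,R\,(C\|\varphi\|_\infty+\|a\|_\infty).
$$
Choose an integer $m\ge2$, and then $\delta>0$, such that
$$
Te^{|\sigma|T}\big(K_1m^{-1/2}+\delta m^{1/2}\big)\le\varepsilon\|\varphi\|/16. \tag{8}
$$
Fix an integer $N>2R^2/\delta^2$ and times $0=t_0<\dots<t_{k_0}=T$ with steps at most $y_0/4$. Set
$$
\theta=\frac{y_0}{4(1+T)},\qquad f(t)=t+\theta(1+t).
$$
By Appendix A, there is a constant $A$ such that, for every source in $\mathcal G_C$,
$$
\sup_{[0,T]}\|u\|\le R\quad\Longrightarrow\quad\|U\|_{L^2(0,T)}+\|Y\|_{L^2(0,T)}<A. \tag{9}
$$

The last parameter is $h\in(0,y_0/2)$, and we put $\eta=h/m$. The symbols $O$ and $o$ refer to $h\to0$. They are uniform in the times, in $u_0$, in $g^\sharp$, in the policy, and in test functions $\psi$ from bounded subsets of $C^1$.

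**Step 2. A random code.** Let $\omega_j$ be independent uniform signs for $|j|h\le T+\tau+2$, and let $\omega_j=0$ otherwise. Define
$$
p=\sum_j\omega_j\mathbf 1_{[jh,(j+1)h)},\qquad q=\sqrt m\sum_j\omega_j\mathbf 1_{[jh,jh+\eta)}.
$$
For a function $P$ on $\mathbb R$, write $P_t(y)=P(t-y)$. Then
$$
p_t=m^{-1/2}\sum_{l=0}^{m-1}q_{t-l\eta}. \tag{10}
$$

We use Hoeffding's inequality [17]: a sum $\sum c_j\omega_j$ of independent uniform signs exceeds $\lambda$ in modulus with probability at most $2\exp(-\lambda^2/(2\sum c_j^2))$. Let $\Omega_0$ be the event that
$$
\Big|\sum_{j=j_1}^{j_2}\omega_j\Big|\le h^{-3/4},\qquad
\Big|\sum_{j=j_1}^{j_2}\omega_j\omega_{j+k}\Big|\le h^{-3/4}
\qquad\text{for all }j_1\le j_2,\ k\ne0.
$$
For fixed $k\ne0$, the nonzero products $\omega_j\omega_{j+k}$ are independent uniform signs. There are $O(h^{-3})$ distinct sums, each with $O(h^{-1})$ nonzero terms. Hence $\Omega_0$ has probability $1-o(1)$. We **freeze the signs with $j<0$** at values for which its conditional probability is still $1-o(1)$. From now on, only the signs with $j\ge0$ are random.

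On $\Omega_0$, for every interval $I$,
$$
\int_Iq=O(h^{1/4}),\qquad \int_Iq(\xi)q(\xi+\ell)\,d\xi=O(h^{1/4})\quad\text{if }|\ell|\ge\eta. \tag{11}
$$
Indeed, the second integral vanishes unless $|\ell-kh|<\eta$ for some integer $k$. This $k$ is then unique and nonzero. Up to $O(h)$, the integral equals $m(\eta-|\ell-kh|)$ times a partial sum of the $\omega_j\omega_{j+k}$, and this factor is at most $h$. We also have $\int_I(q^2-1)=O(h)$ for $I\subset[-\tau-1,T]$. Integrating by parts, we obtain on $\Omega_0$, for $s,s'\in[-h,T]$,
$$
\langle q_s,\psi\rangle=o(1),\qquad
\langle q_s^2,\psi\rangle=\int_0^\tau\psi+o(1),\qquad
\langle q_sq_{s'},\psi\rangle=o(1)\ \text{ if }|s-s'|\ge\eta. \tag{12}
$$

For fixed $h$, consider the functions $q_s\psi$ with $\|\psi\|_{C^1}\le1$, $s\in[-h,T]$, and arbitrary signs. They are bounded in $BV$, hence precompact in $L^2$. Choose a deterministic $\nu_1>\nu_0$ such that their projections on the modes $\nu>\nu_1$ have norm at most $h$. By (12), their coefficients on the modes $\nu\le\nu_0$ are $o(1)$. Thus, on $\Omega_0$,
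$$
\|(I-\Pi)(q_s\psi)\|=o(1). \tag{13}
$$

**Step 3. The source.** Let $\mathcal S=\eta\mathbb Z\cap[-h,T]$. For $s\in\mathcal S$, set $a_s=\Pi(q_sa)$ and $b_s=\Pi(q_sb)$. Let $\varrho$ be the metric projection onto the closed ball of radius $R$, and let $S(c)=\operatorname{sgn}(c)(|c|-\delta)_+$. Define
$$
g^\flat(u)=-\sum_{s\in\mathcal S}S\big(\langle\varrho(\Pi u),a_s\rangle\big)\,b_s. \tag{14}
$$
For $1\le k\le k_0$, let $g^\flat_k$ be the same sum restricted to $s\le f(t_k)$. Any of these maps that fails to belong to $\mathcal G_C$ is replaced by $0$.

No replacement occurs on $\Omega_0$ when $h$ is small. Indeed, by (12)–(13), any family of at most $2N$ vectors $a_s$ has Gram matrix $I+o(1)$. The corresponding $b_s$ have Gram matrix $\|b\|^2I+o(1)$. Call $s$ *active* at $v$ if $|\langle v,a_s\rangle|>\delta$. If $\|v\|\le R$, fewer than $N$ indices are active, since otherwise $N\delta^2\le(1+o(1))R^2$. The difference of two values of (14), or of a subsum, therefore involves at most $2N$ indices. Since $S$, $\varrho$ and $\Pi$ are $1$-Lipschitz, the Lipschitz constant is at most $\|b\|+o(1)<C$.

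Let $\mathcal O$ be the open ball with center and radius
$$
u_*+\frac\varepsilon2\,\frac{p_0\varphi}{\|\varphi\|},\qquad
\varepsilon'=\min\Big\{\frac\varepsilon8,\ \frac{\delta}{2\sqrt{\tau+1}\,\|a\|_\infty e^{\tau\|\mu\|_\infty}}\Big\}.
$$
This ball is deterministic, because $p_0$ involves only frozen signs. It lies in $B(u_*,\varepsilon)$, because $|p_0|=1$.

**Step 4. Truncated sources do not reveal the future.** Fix $u_0\in\mathcal O$, a policy, and $g^\sharp$. Let $W^k$ be the $i$-th component of the control assigned to $g^\sharp+g^\flat_k$, set to zero after the first time its $L^2$ norm reaches $A$.

If $s\le f(t_k)$, then $s\le t_{k-1}+y_0/2$. Since $a$ and $b$ vanish on $[0,y_0]$, the vectors $a_s,b_s$ involve only the signs with $jh\le t_{k-1}-y_0/2$. So $W^k$ is a function of these signs. It is therefore independent of the restrictions of $p$ and $q$ to $[t_{k-1},\infty)$.

Let $I\subset[t_{k-1},t_k]$ be an interval, and let $P=p$ or $P=q(\cdot+\ell)$ with $\ell\in[0,T]$. Conditionally on $W^k$, the integral $\int_IW^kP$ has the form $\sum c_j\omega_j$. The Cauchy–Schwarz inequality gives $\sum c_j^2\le hA^2$. So this integral exceeds $h^{1/4}$ in modulus with probability at most $2\exp(-1/(2A^2\sqrt h))$.

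Apply this bound with $\ell$ and the endpoints of $I$ on grids of mesh at most $h^2$, which gives $O(h^{-6})$ choices. Moving these parameters by at most $h^2$ changes $\mathbf 1_IP$ by $O(h^{1/2})$ in $L^2$, since this function is bounded and has $O(h^{-1})$ jumps. Hence, on an event $\Omega_1$ of probability $1-o(1)$,
$$
\int_IW^kP=O(h^{1/4})\qquad\text{for all such }k,\ I,\ P. \tag{15}
$$

We now work on $\Omega_0\cap\Omega_1$. Let $u$ be the solution with the full source $g^\sharp+g^\flat$, and assume that $\|u\|\le R$ on $[0,T]$. It remains to prove the second alternative in (7).

**Step 5. An identity at safe times.** Call $t\in[0,T]$ *safe* if, for every $t'<t$, no index $s\ge f(t')$ is active at $z(t')$.

Let $t$ be safe. Then $g^\flat$ and $g_k^\flat$ coincide on $u([0,\min(t,t_k)])$ whenever $t>0$. By Definition 2.1 and (9), $W=W^k$ on $(0,\min(t,t_k))$. So (15) gives
$$
\int_IWP=o(1)\qquad\text{for every interval }I\subset[0,t]. \tag{16}
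$$

Let $P=p$ or $P=q(\cdot+\ell)$ with $0\le\ell\le T-t$. Let $\psi\in C^1([0,t]\times[0,\tau])$ vanish at $y=\tau$, and put $\mathcal D=\partial_t+\partial_y-\mu$. The function $P(t-y)$ is constant along characteristics, so (2) gives
$$
\begin{aligned}
\langle z(t),P_t\psi(t)\rangle={}&\langle z(0),P_0\psi(0)\rangle+\int_0^tW(t')P(t')\psi(t',0)\,dt'\\
&+\int_0^t\Big(\langle F_i(t'),P_{t'}\psi(t')\rangle+\langle z(t'),P_{t'}\mathcal D\psi(t')\rangle\Big)dt'.
\end{aligned}
$$
Three contributions are $o(1)$.

- *The boundary term.* This follows from (16) and an integration by parts.
- *The contribution of $g^\sharp$.* This follows from (10) and (13), since $\Pi g^\sharp=0$ and $\|g^\sharp(u)\|\le CR$.
- *The contribution of $M_{ij}$, $j\ne i$.* In the original variables it has the form
$$
\int_0^t\!\!\int_0^L c(x)\,u_j(t',x)\,\psi(t',y_i(x))\,P(t'-y_i(x))\,dx\,dt',
$$
with $c$ continuous. Since $P_{t'}$ is bounded in $L^2$, uniform approximation reduces the matter to $c\in C^1$. By (10)–(11), $P$ has a primitive $\mathcal P$ that is uniformly $o(1)$, and
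$$
(\partial_{t'}+\Lambda_j\partial_x)\,\mathcal P(t'-y_i(x))=(1-\Lambda_j/\Lambda_i)\,P(t'-y_i(x)).
$$
By (H), the factor on the right does not vanish if $M_{ij}\not\equiv0$. Integrate by parts along the $j$-th characteristics. The result is $o(1)$, because $u_j$, $(\partial_{t'}+\Lambda_j\partial_x)u_j$ and the traces of $u_j$ are bounded in $L^2$, by (1) and (9).

Thus, at every safe time $t$,
$$
\langle z(t),P_t\psi(t)\rangle=\langle z(0),P_0\psi(0)\rangle
+\int_0^t\Big(\langle z,P_{t'}\mathcal D\psi\rangle-\langle g^\flat(u),P_{t'}\psi\rangle\Big)dt'+o(1). \tag{17}
$$

**Step 6. The time $T$ is safe.** The time $0$ is safe, and the supremum of the safe times is safe. Let $t$ be safe, and let $s\in\mathcal S$ satisfy $s\ge f(t)$. Put $\ell=s-t\ge\theta(1+t)$. We apply (17) with $P=q(\cdot+\ell)$ and
$$
\psi(t',y)=a(y+t-t')\exp\Big(-\int_y^{y+t-t'}\mu\Big),
$$
which is taken to be zero when $y+t-t'\ge\tau$. Then $\mathcal D\psi=0$ and $\psi(t)=a$. By (13), the left side of (17) is $\langle z(t),a_s\rangle+o(1)$.

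Consider the initial term $\langle z(0),q_\ell\psi(0)\rangle$. The contribution of $u_*$ is $o(1)$, by (12) and the density of $C^1$ in $L^2$. That of $p_0\varphi$ is $o(1)$ by (10) and (12), since $\ell\ge\theta\ge\eta$ for small $h$. The distance from $u_0$ to the center of $\mathcal O$ contributes at most $\delta/2$, by the choice of $\varepsilon'$ and the bound $\|q_\ell\|^2\le\tau+1$.

At a time $t'<t$, the vector $g^\flat(u(t'))$ is a combination of fewer than $N$ vectors $b_{s'}$, with coefficients at most $2R$ in modulus. Since $t$ is safe, each of these indices satisfies $s'<f(t')$. Therefore
$$
(t'+\ell)-s'>\theta(t-t').
$$
By (12)–(13), $\langle g^\flat(u(t')),q_{t'+\ell}\psi(t')\rangle=o(1)$ as soon as $t-t'\ge\eta/\theta$. The remaining times contribute $O(\eta)$ to the integral.

We have proved that $|\langle z(t),a_s\rangle|\le\delta/2+o(1)<\delta$ for all $s\ge f(t)$. The set $\mathcal S$ is finite, $f$ is increasing and $z$ is continuous. So if $t<T$, slightly larger times are safe. Hence $T$ is safe.

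**Step 7. Growth.** Apply (17) at time $T$ with $P=p$ and $\psi=e^{-\sigma t}\varphi$. By (6), $\mathcal D\psi=-e^{-\sigma t}a$. Thus
$$
e^{-\sigma T}\langle z(T),p_T\varphi\rangle=\langle z(0),p_0\varphi\rangle+\int_0^Te^{-\sigma t}\Delta(t,t)\,dt+o(1), \tag{18}
$$
where
$$
\Delta(t,t')=-\langle g^\flat(u(t)),p_{t'}\varphi\rangle-\langle z(t),p_{t'}a\rangle.
$$

Let $\hat t=\eta\lfloor t/\eta\rfloor$. The functions $p_t$ and $p_{\hat t}$ differ on a subset of $(0,\tau)$ of measure at most $(\tau+1)/m$. Therefore $|\Delta(t,t)-\Delta(t,\hat t)|\le K_1m^{-1/2}$.

Let $\mathcal I=\{\hat t-l\eta:0\le l<m\}\subset\mathcal S$. By (10), (12), (13) and $\langle b,\varphi\rangle=1$,
$$
\langle b_s,p_{\hat t}\,\varphi\rangle=m^{-1/2}\mathbf 1_{\mathcal I}(s)+o(1)\qquad(s\in\mathcal S).
$$
Since fewer than $N$ indices are active, it follows that
$$
\Delta(t,\hat t)=m^{-1/2}\sum_{s\in\mathcal I}\Big(S(\langle z(t),a_s\rangle)-\langle z(t),a_s\rangle\Big)+o(1).
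$$
As $|S(c)-c|\le\delta$, we get $|\Delta(t,\hat t)|\le\delta m^{1/2}+o(1)$. By (8), the integral in (18) is at most $\varepsilon\|\varphi\|/16+o(1)$ in modulus. Moreover,
$$
\langle z(0),p_0\varphi\rangle\ge(\varepsilon/2-\varepsilon/8)\|\varphi\|-o(1).
$$
So $e^{-\sigma T}\|z(T)\|\ge5\varepsilon/16-o(1)$. Choose $h$ so small that this is at least $\varepsilon/4$ and that $\Omega_0\cap\Omega_1$ has probability at least $1-\beta$. This proves (7). $\square$

*Proof of Theorem 2.2.* Let $(u_*^k)_{k\ge1}$ be dense in $H$. For $k=1,2,\dots$, apply Proposition 3.1 with
$$
\sigma=\sigma_*-\tfrac1k,\quad T=k,\quad R=e^{k(|\sigma_*|+1)},\quad\varepsilon=\tfrac1k,\quad\beta=2^{-k},\quad u_*=u_*^k,
$$
and with $\nu_0$ equal to the previous $\nu_1$ (initially $0$). We obtain mutually orthogonal projections $\Pi_k$, balls $\mathcal O_k$, and random maps $g^{(k)}$, which we take independent.

The series $g=\sum_kg^{(k)}$ converges pointwise, and
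$$
\|g(u)-g(v)\|^2\le C^2\sum_k\|\Pi_k(u-v)\|^2\le C^2\|u-v\|^2.
$$
Let $\mathbb P$ be the law of $g$. Each set $\bigcup_{k\ge l}\mathcal O_k$ is open and dense, so $\mathcal R=\bigcap_l\bigcup_{k\ge l}\mathcal O_k$ is a dense $G_\delta$.

Fix $u_0\in\mathcal R$ and a policy. The solution is measurable in $g$, being a limit of Picard iterates. For each $k$ with $u_0\in\mathcal O_k$, condition on the maps $g^{(l)}$, $l\ne k$, and apply Proposition 3.1 with $g^\sharp=g-g^{(k)}$. The $k$-th statement (7) fails with probability at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely (7) holds for infinitely many $k$.

If its second alternative holds infinitely often, (3) follows directly. Otherwise, for infinitely many $k$ there is a time $s_k\le k$ with $\|u(s_k)\|>e^{k(|\sigma_*|+1)}$. These times tend to infinity, since $u$ is continuous, and (3) follows again. $\square$

**Remark 3.1.** Let $C>r(0)$. Take $\sigma\in(0,\sigma_*)$, $u_*=0$, $g^\sharp=0$ and $T$ large in Proposition 3.1. For any $\varepsilon$ and $R$, we obtain an initial datum of norm less than $\varepsilon$ and a *finite* list of sources, each depending on finitely many Fourier coefficients, such that every blind policy lets the norm exceed $R$ for some source on the list. Measurability of the policy is not needed for this statement.

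## 4. The lower bound for finite-dimensional feedbacks

*Proof of Theorem 2.3.* We keep the index $i$ and the notation $\tau,\mu,V_\sigma$ of Section 3.

**Step 1. The source.** Fix $\kappa\in(\sigma,\sigma_*)$, take $a,b$ as in (5) for $\kappa$, and set $v=V_\kappa b$. Then
$$
v(0)=0,\qquad v'+(\kappa+\mu)v=b,\qquad \|b\|<C\le C\|v\|.
$$
For a function $w$ on $(0,\tau)$, extended by zero, let $[w](y)=h\sum_{j\in\mathbb Z}w(y+jh)$. As $h\to0$, the Riemann sums $[b^2]$ and $[v^2]$ converge uniformly to $\|b\|^2$ and $\|v\|^2$. Choose $h$ so small that
$$
[b^2]\le C^2[v^2],\qquad 0<\sup[v^2]\le4\inf[v^2].
$$
We also require that no nonempty sum of the $\tau_j$, with repetitions allowed, belongs to $h\mathbb Z$. This excludes only countably many $h$. Define
$$
g_i(u)=-b\,\frac{[vu_i]}{[v^2]},\qquad g_j(u)=0\quad(j\ne i).
$$
Since $[vu_i]^2\le[v^2][u_i^2]$,
$$
\|g(u)\|^2\le\frac1h\int_0^h\frac{[b^2]}{[v^2]}\,[u_i^2]\le C^2\|u\|^2.
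$$

The map $g$ commutes with multiplication by bounded $h$-periodic functions, and $g(v)=-b$. For every $h$-periodic measurable set $E$, this has two consequences.

**(a)** If $z$ solves the $i$-th equation with inflow $W$, then $\mathbf 1_E(t-y)z$ solves it with inflow $\mathbf 1_EW$. Suppose that $z(0,y)=0$ whenever $-y\in E$, and that $W=0$ on $E\cap(0,t)$. Then, by uniqueness, $z(t',y)=0$ whenever $t'\le t$ and $t'-y\in E$. In particular, the outflow vanishes on $(E+\tau)\cap(0,t)$.

**(b)** The function $e^{\kappa t}\mathbf 1_E(t-y)v(y)$ solves the $i$-th equation with zero inflow. Its norm is at least $\frac12e^{\kappa t}$ times its initial norm, because $\sup[v^2]\le4\inf[v^2]$.

**Step 2. A thin perturbation.** Fix a feedback (4), a closed-loop solution $(u,\zeta)$, and $T,\varepsilon>0$. Let $E=[0,\delta]+h\mathbb Z$ with $\delta$ small, and set
$$
\tilde u_0=u_0+c\,\mathbf 1_E(-y)v(y),
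$$
where $c$ is chosen so that $\|\tilde u_0-u_0\|=\varepsilon$. Let $\hat u$ start from $\tilde u_0$ under the frozen feedback
$$
\hat U(t)=G\big(t,\hat Y(t),\zeta(t),Qu(t)\big).
$$
The difference $w=\hat u-u$ solves the linear system with inflow $U^w=\hat U-U$ and outflow $Y^w=\hat Y-Y$. Moreover, $U^w$ vanishes wherever $Y^w$ does.

Let $\Gamma_k$ be the finite set of sums of between $1$ and $k$ travel times, with $\Gamma_0=\emptyset$. Fix $t_*>0$ smaller than $\operatorname{dist}(\tau,h\mathbb Z)$ and than every $\tau_j$. We claim that
$$
Y^w=0\quad\text{and}\quad U^w=0\quad\text{a.e. on }(0,kt_*)\setminus(E+\Gamma_k). \tag{19}
$$
This is trivial for $k=0$. Assume it for $k$, and let $I=(kt_*,(k+1)t_*)$.

For $j\ne i$, the outflow $Y^w_j(t)$ vanishes for $t<\tau_j$, and is a fixed multiple of $U^w_j(t-\tau_j)$ afterwards. It therefore vanishes on $I\setminus(E+\Gamma_{k+1})$.

For $j=i$, put
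$$
E_k=E\cup(E+\Gamma_k),\qquad E'=(I-\tau+h\mathbb Z)\setminus E_k.
$$
The periodic set $E'$ does not meet $I$, because $t_*<\operatorname{dist}(\tau,h\mathbb Z)$. So (a) applies to $w_i$ and $E'$ up to time $(k+1)t_*$. It shows that $Y_i^w=0$ on $I\setminus(E_k+\tau)$. As $E_k+\tau\subset E+\Gamma_{k+1}$, this proves (19).

Now fix $k$ with $kt_*\ge T$, and take $\delta<\operatorname{dist}(\Gamma_k,h\mathbb Z)$. Then $E$ and $E+\Gamma_k$ are disjoint, so $U^w=0$ on $E\cap(0,T)$. By (a) and (b),
$$
\|w(T)\|\ge\|\mathbf 1_E(T-\cdot)\,w_i(T)\|\ge\tfrac12\varepsilon e^{\kappa T}. \tag{20}
$$

**Step 3. Back to the true feedback.** By (19), and by (a) applied to the complement of $E_k$, the functions $w(t)$, $t\le T$, and $Y^w|_{(0,T)}$ are supported in sets of measure $O(\delta)$. They are bounded in $L^2$ independently of $\delta$, by Appendix A. So, as $\delta\to0$, we have $Y^w\to0$ in $L^1(0,T)$ and $Qw\to0$ uniformly on $[0,T]$.

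Consequently, $(\hat u,\zeta)$ solves the true closed loop with an error in $U$ that tends to $0$ in $L^2$, and an error in $\dot\zeta$ that tends to $0$ in $L^1$. Let $\tilde u$ be the true closed-loop solution from $(\tilde u_0,\zeta(0))$. By Appendix A, $\|\tilde u(T)-\hat u(T)\|\to0$. For small $\delta$, (20) gives
$$
\|\tilde u_0-u_0\|=\varepsilon,\qquad\|\tilde u(T)-u(T)\|\ge\tfrac14\varepsilon e^{\kappa T}. \tag{21}
$$

For $l\in\mathbb N$, the set of $u_0$ such that $\|u(t)\|\le le^{\sigma t}$ for all $t\ge0$ is closed. If it contained a closed ball of radius $\varepsilon$, then (21) would give $\varepsilon e^{\kappa T}\le8le^{\sigma T}$ for all $T$, which is impossible. These sets are thus nowhere dense, and Baire's theorem concludes the proof. $\square$

## 5. The case of constant speeds

Let $\Lambda$ be constant, $M=0$, and $\tau=L/\min_i|\Lambda_i|$. The norm of $V_{i,\sigma}$ increases with $\tau_i$, so $r(\sigma)^2$ is the minimum of
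$$
\frac{\|v'+\sigma v\|^2}{\|v\|^2}=\sigma^2+\frac{\|v'\|^2+\sigma v(\tau)^2}{\|v\|^2}
$$
over nonzero $v\in H^1(0,\tau)$ with $v(0)=0$. The minimizer is the positive eigenfunction of $-\partial_y^2$ with $v(0)=0$ and $v'(\tau)+\sigma v(\tau)=0$. It is $\sin(\alpha y/\tau)$, $y$ or $\sinh(\alpha y/\tau)$. The optimal rate is therefore given by
$$
(C\tau,\ \sigma_*\tau)=
\begin{cases}
(\alpha/\sin\alpha,\ -\alpha\cot\alpha),\quad\alpha\in(0,\pi),&\text{if }C\tau>1,\\
(1,\,-1),&\text{if }C\tau=1,\\
(\alpha/\sinh\alpha,\ -\alpha\coth\alpha),\quad\alpha>0,&\text{if }C\tau<1.
\end{cases}
$$
In particular, $r(0)=\pi/(2\tau)$.

Let us compare this with [1, Theorem 2.2]. For a source $B$, its interior condition asks for a matrix $M(x)$ and positive diagonal matrices $J(x),D(x)$ such that
$$
C_g<\frac{\lambda_m}{2D_*E_*},\qquad D_*=\max_{i,x}D_i,\quad E_*=\max_{i,x}D_iJ_i^2. \tag{22}
$$
Here $C_g$ is the Lipschitz constant of $B-M$, and $\lambda_m$ is the least eigenvalue on $[0,L]$ of $D(-(J^2\Lambda)'+J^2M+M^\top J^2)D$. We claim that (22) can be met for every $B\in\mathcal G_C$ if and only if $C\tau<1$.

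For necessity, take $B(u)=C(|u_1|,\dots,|u_n|)$. For any $M$, one has $C_g\ge C+\max_x|M_{ii}|$. Put $w_i=J_i^2D_*/E_*$, so that $D_i\le D_*/\max(1,w_i)$. The $i$-th diagonal entry is at least $\lambda_m$, so (22) gives
$$
-\Lambda_iw_i'+2M_{ii}w_i>2C_g\max(1,w_i^2),\qquad\text{hence}\qquad-\Lambda_iw_i'>2C\max(1,w_i^2).
$$
Since $\int_0^\infty dw/\max(1,w^2)=2$, this forces $CL<|\Lambda_i|$.

For sufficiency, choose $c\in(C,1/\tau)$ and $M=0$. Take positive solutions $w_i=J_i^2$ of $-\Lambda_iw_i'=2c\max(1,w_i^2)$, and let $D_i$ be a close $C^1$ approximation of $1/\max(1,w_i)$. Then (22) holds, and the boundary condition of [1] is satisfied by $G=0$.

Thus the admissible Lipschitz constant in [1] can be multiplied by any factor less than $\pi/2$. It cannot be multiplied by a larger factor, either with a blind policy or with a feedback (4) tuned to the source.

For instance, the example in [1] has speeds $\pm1$, a reflection $u_1(t,0)=u_2(t,0)$, and one control at $x=L$. Following $u_2$ and then $u_1$ unfolds it into one equation with $\tau=2L$. The bound obtained there is $1/(2L)$. The exact limit for an unknown source in this geometry is $\pi/(4L)$.

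## 6. Conclusion and perspective

For a diagonal known part and full boundary actuation, we found the optimal worst-case rate in the nonlocal Lipschitz class of [1]. Improving on it requires both more information on the source and a feedback outside the class (4).

Some questions remain open. Our initial data are generic in $L^2$, and the proof uses their roughness. We do not know whether (3) can be forced from a given smooth datum without disturbances. When $M$ is not diagonal, Theorem 2.2 gives a lower bound, and we do not know the optimal rate.

## Appendix A. Well-posedness and proof of Proposition 2.1

Put $\mathcal E_i(y,y')=\exp(-\int_{y'}^y\mu_i)$. A solution of (2) is a function $u\in C^0([0,\infty);H)$ such that
$$
\begin{aligned}
u_i(t,y)={}&\mathbf 1_{y>t}\,\mathcal E_i(y,y-t)\,u_{0,i}(y-t)+\mathbf 1_{y<t}\,\mathcal E_i(y,0)\,U_i(t-y)\\
&+\int_{(t-y)_+}^t\mathcal E_i(y,y-t+s)\,F_i(s,y-t+s)\,ds.
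\end{aligned} \tag{23}
$$
Taking $y=\tau_i$ defines $Y_i$. The last term is bounded, in $C^0([0,t];H)$ and as a trace in $L^2(0,t)$, by a constant times $\|F\|_{L^1((0,t);H)}$. Picard iteration therefore gives a unique solution for every $U\in L^2_{\rm loc}$.

On a time interval shorter than $\min_j\tau_j$, formula (23) expresses $Y$ through $F$ and the initial state. It also expresses $U$ through $F$ and the final state. This proves (9).

For the closed loop (4), work on such an interval, of length $t_*$. A continuous pair $(u,\zeta)$ determines $F$, then $Y$, then $U$, and finally a new pair through (23) and the integrated equation for $\zeta$. This map is $O(\sqrt{t_*})$-Lipschitz in the supremum norm. So it is a contraction for some $t_*$ that does not depend on the data. The closed loop is thus globally well posed. On bounded time intervals, $(u,\zeta)\in C^0$ and $Y\in L^2$ are Lipschitz functions of the initial data, of additive $L^2$ errors in $U$, and of additive $L^1$ errors in $\dot\zeta$. The same argument applies to the frozen feedback of Section 4.

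*Proof of Proposition 2.1.* Denote multiplication by $e^{-\sigma s}$ by a tilde. The function $\tilde u$ satisfies (23) with $\mu_i+\sigma$ in place of $\mu_i$. Along each characteristic, the last term is $V_{i,\sigma}$ applied to the restriction of $\tilde F_i$, extended by zero outside $0<s<t$. With $L^2$ norms over $0<s<t$, we obtain
$$
\|\tilde u\|_{L^2}\le K'\big(\|u_0\|+\|\tilde d_2\|_{L^2}\big)+r(\sigma)^{-1}\big(C\|\tilde u\|_{L^2}+\|\tilde d_1\|_{L^2}\big),
$$
where $K'$ does not depend on $t$. Since $C<r(\sigma)$, this bounds $\|\tilde u\|_{L^2}$, hence $\|\tilde F\|_{L^2}$, by the data. The integral in (23) runs over an interval of length at most $\tau_i$. So $\|\tilde u(t)\|$ is bounded by a constant times $\|u_0\|+\|\tilde d_2\|_{L^2}+\|\tilde F\|_{L^2}$, which gives the estimate. $\square$

## Appendix B. Known sources remain controllable

In the setting of Section 5, let $C\tau<\pi$. We check that every $u_0$ can be driven to zero when $g\in\mathcal G_C$ is known.

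Choose $T>\tau$ such that $c:=\pi(\tau^{-2}-T^{-2})^{1/2}>C$, and put $\rho(t)=\sin(\pi t/T)$. If $\phi$ is smooth and supported in a subinterval of $(0,T)$ of length at most $\tau$, the Poincaré inequality gives
$$
\int\rho^2\phi'^2=\int\big((\rho\phi)'\big)^2-\frac{\pi^2}{T^2}\int(\rho\phi)^2\ge c^2\int\rho^2\phi^2.
$$
Apply this along each characteristic in $(0,T)\times(0,L)$. By the Riesz theorem, there is a linear map $F\mapsto w$ such that
$$
(\partial_t+\Lambda\partial_x)w=F,\qquad\|w/\rho\|_{L^2}\le c^{-1}\|F/\rho\|_{L^2}.
$$
The function $w$ is $H^1$ along almost every characteristic, so $w/\rho\in L^2$ forces $w(0)=w(T)=0$. Its inflow is in $L^2$, because each entering characteristic either crosses the whole domain or ends at $t=T$.

Let $u^0$ be the solution of (1) with $U=0$. Let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Then $u=\chi u^0+w$ solves (1) provided that
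$$
F=\chi g(u^0)-\chi'u^0-g(\chi u^0+w).
$$
For $w=0$, the right side vanishes near $t=0$ and $t=T$. The resulting map on $w$ is thus a contraction of ratio $C/c$ for the norm $\|w/\rho\|_{L^2}$. Its fixed point gives $u(0)=u_0$ and $u(T)=0$.
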